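# Nonlinear identifiability of directed acyclic graphs with on/off excitations: two switches replace a sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive nonlinear networks on directed acyclic graphs (DAGs) in which the sources receive arbitrary signals and the other actuators are quantized. The edge functions are unknown, analytic, not linear, and zero at the origin. We first show that equally spaced levels, however fine, never replace the sensor of a node with one in-neighbor. We also give a network in which no three levels do. Then, we prove that the four levels $\{0,a,b,a+b\}$ of two on/off switches are enough, provided that no edge function has a periodic derivative. For every such network and almost every choice of amplitudes, a pattern that measures the sinks and excites or measures each node identifies the network if and only if the same excitations do so with all the nodes measured. Under the same conditions, every DAG is identifiable from its sinks when each interior node has two switches.

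## I. Introduction

The interactions in a network must often be recovered without disconnecting it, using a limited supply of actuators and sensors. Identifiability conditions indicate where these devices should be placed. Such conditions are well developed for linear networks [1], [2]. For additive nonlinear DAGs, Vizuete and Hendrickx showed that the sinks are the only sensors needed when all the nodes are excited [3], [4]. In [5], they proved a *full measurement equivalence* for partial excitation: if the sinks are measured and each node is excited or measured, further sensors bring no information. An actuator thus also does the work of a sensor.

Their proof lets the excitation range over the real line. Many actuators, such as relays, valves and digital converters, offer only a few values. This raises the question of this paper: **how many levels does an actuator need in order to replace a sensor?** Two levels are enough to identify a linear system, whereas a general Volterra filter of degree $d$ requires $d+1$ [6]. One might therefore expect that no finite number works for unknown analytic functions.

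Subsequent work does not address this question. The conditions for non-additive networks in [7] assume that all the nodes are measured. The continuous-time results in [8] use inputs or initial conditions ranging over a continuum. Nodes without any device are allowed in [9], but the nonlinearities are known and the conclusion is local. Bounds on the number of generic experiments, such as [10], require finitely many parameters. The closest idea we know comes from camera calibration, where a single exposure ratio leaves a self-similar ambiguity in an unknown response curve [11]. In a network the functions need not be monotone, and parallel paths add a further unknown term to every observation.

We show that the answer is four, for almost all amplitudes, when the sources receive arbitrary signals and no edge function has a periodic derivative. This number depends neither on the graph nor on the complexity of the functions, and it cannot be lowered in general. The functions need not be generic, and uniqueness holds among all analytic nonlinear candidates. The main step is a rigidity theorem for the finite differences of an analytic function.

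## II. Problem formulation

### A. Model class

We use the model of [5]. On a known, weakly connected DAG $G=(V,E)$, the output of node $i$ at time $k$ is

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big)+u_i^{k-1},\tag{1}$$

where $\mathcal N_i$ is the set of in-neighbors of $i$ and the delays $m_{i,j}$ are known positive integers. Hence $y_i^k=u_i^{k-1}+F_i$, where $F_i$ depends on finitely many samples of the excitations of the ancestors of $i$.

Each sample $u_j^k$ is chosen freely in a known *alphabet* $A_j\subseteq\mathbb R$ containing zero. Such inputs are called *admissible*. An unexcited node has $A_j=\{0\}$. Measuring node $i$ reveals $F_i$ on the admissible inputs only.

**Definition 1 (Two-switch pattern).** A two-switch pattern consists of sets $\mathcal N^e$ and $\mathcal N^m$ of excited and measured nodes such that:

1. every source is excited, with $A_j=\mathbb R$;
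2. every other excited node has $A_j=\{0,a_j,b_j,a_j+b_j\}$;
3. every sink is measured, and $\mathcal N^e\cup\mathcal N^m=V$.

The numbers $a_j,b_j$ are the *amplitudes*. "Almost all amplitudes" refers to Lebesgue measure on the vector of all of them. A *setting* fixes the positions of the switches at all the relevant times, and leaves the source samples free.

### B. Identifiability

**Definition 2 (Classes of functions).** The class $\mathcal F$ consists of the real analytic functions $f:\mathbb R\to\mathbb R$ that vanish at zero and are not linear. The subclass of surjective functions, used in [5], is denoted by $\mathcal F_S$.

**Definition 3 (Identifiability).** A network with functions $\{f\}$ in a class is identifiable in that class if no other set $\{\tilde f\}$ in the class satisfies $\tilde F_i=F_i$ on the admissible inputs for all $i\in\mathcal N^m$.

Our positive results on networks need one restriction, which concerns the true functions only.

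**Assumption 1.** None of the derivatives $f'_{i,j}$ is periodic.

We write $\Delta_cf(x)=f(x+c)-f(x)$. We often use the fact that a meromorphic function with two real periods of irrational ratio is constant.

## III. Necessary conditions for identifiability

A node is *active* if its output takes infinitely many values on the admissible inputs. In a two-switch pattern, this means that the output depends on the source samples for at least one setting.

**Lemma 1 (Active nodes).** If a network is identifiable in $\mathcal F$ or $\mathcal F_S$, every node that is not a sink is active.

*Proof.* Suppose that $y_j$ stays in a finite set $Z$, which contains zero. Add $\varepsilon\prod_{z\in Z}\sin(x-z)$ to an outgoing edge of $j$. No output changes, and for small $\varepsilon$ the new function is in the same class. ∎

In particular, a source needs an infinite alphabet. At the other nodes, the arithmetic of the levels matters.

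**Proposition 1 (Equally spaced levels).** Suppose that an unmeasured node $j$ has exactly one in-neighbor and that $A_j\subseteq\tau\mathbb Z$ for some $\tau>0$. Then the network is unidentifiable in $\mathcal F$ and in $\mathcal F_S$, whatever its functions. This remains true if $j$ has a sensor that compares $y_j$ with finitely many thresholds.

*Proof.* We use the additive version of the ambiguity in [11]. Let $Z$ consist of zero and the thresholds, and set

$$\chi(t)=t+\varepsilon\prod_{z\in Z}\sin\frac{2\pi(t-z)}{\tau}.$$

For small $\varepsilon\ne0$, this is an increasing analytic diffeomorphism that fixes $Z$ and commutes with translation by $\tau$. Replace the incoming edge $f_{j,\ell}$ by $\chi^{-1}\circ f_{j,\ell}$ and each outgoing edge $f_{i,j}$ by $f_{i,j}\circ\chi$. For small $\varepsilon$ these functions remain in their class. The output $y_j$ becomes $\chi^{-1}(y_j)$, which is on the same side of each threshold. All the other outputs are unchanged. ∎

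This covers all binary actuators. To treat three levels, consider the *triangle* with edges $1\to2\to3$ and $1\to3$, where

$$m_{3,1}=m_{2,1}+m_{3,2},\qquad f_{2,1}(s)=\tanh s,\qquad f_{3,1}(s)=s^3.$$

Measuring node 3 gives

$$F_3=f_{3,2}\big(c+f_{2,1}(s)\big)+f_{3,1}(s),\qquad s\in\mathbb R,\ c\in A_2.$$

Let $\chi$ be an analytic diffeomorphism from an interval onto a neighborhood of $[-1,1]$, with $\chi(0)=0$. Suppose that

$$\Delta_c\tilde f_{3,2}=(\Delta_cf_{3,2})\circ\chi\quad\text{for all }c\in A_2.\tag{2}$$

Then the same $F_3$ is generated by $\tilde f_{3,2}$ and the following functions of $\mathcal F$:

$$\tilde f_{2,1}=\chi^{-1}\circ f_{2,1},\qquad \tilde f_{3,1}=f_{3,1}+f_{3,2}\circ f_{2,1}-\tilde f_{3,2}\circ\tilde f_{2,1}.\tag{3}$$

**Proposition 2 (Three levels).** Let $f_{3,2}(x)=x+e^x-1$. For every three-level alphabet $A_2=\{0,a,b\}$, the triangle is unidentifiable in $\mathcal F$ from node 3. If $a/b$ is irrational, it becomes identifiable when node 2 is also measured.

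*Proof.* The function

$$\lambda\mapsto(e^b-1)(e^{\lambda a}-1)-(e^a-1)(e^{\lambda b}-1)$$

is a sum of three distinct exponentials. It has infinitely many complex zeros by Hadamard's factorization theorem, and at most two real ones by Rolle's theorem. Take a nonreal zero $\lambda$. There is then a number $\rho$ with $e^{\lambda c}-1=\rho(e^c-1)$ for all $c\in A_2$. For small $\varepsilon\neq0$, equation (2) holds on $(-2,2)$ with

$$\tilde f_{3,2}(t)=f_{3,2}(t)+\varepsilon\operatorname{Re}\big[e^{\lambda t}-1-\rho(e^t-1)\big],$$

$$\chi(t)=\log\Big(e^t+\varepsilon\operatorname{Re}\big[\rho(e^{\lambda t}-e^t)\big]\Big).$$

If node 2 is measured, $f_{2,1}$ is known. The difference $\tilde f_{3,2}-f_{3,2}$ then has periods $a$ and $b$, so it vanishes when $a/b$ is irrational. This also determines $f_{3,1}$. ∎

**Remark 1 (Surjective functions).** Add a measured node 4 and a path $1\to4\to2$ of total delay $m_{2,1}$, with $f_{4,1}(x)=f_{2,4}(x)=x^3$. Subtract $s^9$ from $f_{2,1}$ and $\tilde f_{2,1}$. Then $F_2$ and $\tilde F_2$ are unchanged, and all the functions are surjective. Thus, also in $\mathcal F_S$, three levels fail to determine an edge that a sensor determines.

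## IV. Full measurement equivalence

Adding the level $a+b$ restores the equivalence of [5, Proposition 3].

**Theorem 1 (Two switches replace a sensor).** Fix a DAG, a two-switch pattern $(\mathcal N^e,\mathcal N^m)$, and functions in $\mathcal F$ satisfying Assumption 1. For almost all amplitudes, the network is identifiable in $\mathcal F$ with $(\mathcal N^e,\mathcal N^m)$ if and only if it is identifiable with $(\mathcal N^e,V)$ and the same alphabets. The same holds with $\mathcal F_S$ in place of $\mathcal F$.

The proof relies on the following result, which is established in Section VI.

**Theorem 2 (Rigidity).** For each $f\in\mathcal F$, almost every $(a,b)\in\mathbb R^2$ has the following property. Let $\tilde f$ be real analytic on $\mathbb R$, and let $\chi$ be a nonconstant real analytic function on an open interval. If

$$\Delta_c\tilde f(t)=(\Delta_cf)(\chi(t)),\qquad c\in\{a,b,a+b\},\tag{4}$$

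on that interval, then $\chi(t)=t+c_0$ for some $c_0$, and $\tilde f(t)-f(t+c_0)$ is constant on $\mathbb R$.

The exceptional set depends on $f$, but not on $\tilde f$ or $\chi$. The interval may be arbitrarily short, so saturating edges are allowed.

*Proof of Theorem 1.* Additional sensors cannot destroy identifiability. For the converse, Lemma 1 lets us assume that all the nodes except the sinks are active. We show that any $\{\tilde f\}$ reproducing the measurements has $\tilde F_j=F_j$ on the admissible inputs for every $j$.

Fix a topological ordering. Let $j$ be neither measured nor a source, so that it has two switches and is not a sink. Let $i$ be its first out-neighbor in the ordering. No other in-neighbor of $i$ is a descendant of $j$, since otherwise $j$ would have an earlier out-neighbor. Therefore

$$F_i=f(u+g)+h,\tag{5}$$

where $f=f_{i,j}$, $u$ is one sample of $u_j$, $g$ is a delayed copy of $F_j$, and neither $g$ nor $h$ depends on $u$. Write $(a,b)=(a_j,b_j)$ and $p_c=\Delta_cf$.

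We first choose the amplitudes. For each such $j$, we require the conclusion of Theorem 2. For each of the finitely many values $x$ taken by $g$ when the source samples vanish, we also require

$$p_a'(x)\ne0,\qquad (p_a,p_b)(x')\ne(p_a,p_b)(x)\quad\text{for all }x'\ne x.\tag{6}$$

These values $x$ do not depend on $(a,b)$. The first condition in (6) excludes a discrete set of $a$. For any other $a$, only countably many $x'$ satisfy $p_a(x')=p_a(x)$. For each of them with $x'\ne x$, Assumption 1 shows that the analytic function $b\mapsto p_b(x')-p_b(x)$ is nonzero, so it has countably many zeros. The set of amplitudes violating (6) is $\sigma$-compact, and hence null by Fubini's theorem.

We now proceed backward along the ordering. The equality $\tilde F_j=F_j$ is immediate for sources and measured nodes. For any other $j$, we already know that $\tilde F_i=F_i$. Taking differences in $u$ in (5) gives

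$$\Delta_c\tilde f(\tilde g)=p_c(g),\qquad c\in\{a,b,a+b\}.$$

Since $j$ is active, $p_a(g)$ is nonconstant for some setting. Choose a segment in the space of source samples along which its derivative does not vanish. Both $g$ and $\tilde g$ are coordinates on this segment, and $\chi=g\circ\tilde g^{-1}$ satisfies (4).

By Theorem 2, $\tilde f(t)-f(t+c_0)$ is constant. Thus $p_c(\tilde g+c_0)=p_c(g)$ for every setting. By (6), $\tilde g+c_0=g$ when the source samples are near zero, and hence everywhere by analyticity. Setting all the inputs to zero gives $c_0=0$. ∎

The next examples explain the two restrictions in Theorem 1.

**Example 1 (No amplitudes work for all functions).** Let $a/b$ be irrational, $\omega=2\pi/b$ and $\omega'=2\pi/a$. In the triangle, take $f_{3,2}(x)=x+\sin\omega x+\sin\omega'x$, which satisfies Assumption 1. Equation (2) holds for all four levels with $\chi(t)=2t$ and

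$$\tilde f_{3,2}(t)=t+\operatorname{Im}\left[\frac{e^{2\mathrm i\omega t}-1}{1+e^{\mathrm i\omega a}}+\frac{e^{2\mathrm i\omega't}-1}{1+e^{\mathrm i\omega'b}}\right].$$

Rational ratios are excluded by Proposition 1. Hence the exceptional amplitudes must depend on the network.

**Example 2 (Assumption 1 cannot be dropped in $\mathcal F$).** In the triangle, take $f_{3,2}(x)=x^2$ and add an edge $f_{4,3}=\sin$. Put two switches at each of the nodes 2 and 3, and measure node 4. Let $a,b\ne0$ be the amplitudes at node 2, and choose $\varepsilon\notin\{0,1\}$ with $\varepsilon ab\in2\pi\mathbb Z$. Use (3) with

$$\chi(t)=(1-\varepsilon)t,\qquad \tilde f_{3,2}(t)=(1-\varepsilon)t^2+\varepsilon(a+b)t.$$

Then $\tilde F_3-F_3=\varepsilon c(a+b-c)\in2\pi\mathbb Z$, so $\tilde F_4=F_4$. With all the nodes measured and irrational ratios, the network is identifiable, as the proof of Theorem 3 below shows.

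## V. Identifiability conditions with two switches

### A. Identifiability of trees

**Proposition 3 (Trees).** Under Assumption 1, a tree with any two-switch pattern is identifiable in $\mathcal F$ for almost all amplitudes.

*Proof.* By Theorem 1, we may suppose that all the nodes are measured and argue as in [5]. Given an edge $j\to i$, choose a source with a path to $j$, possibly $j$ itself, and set all the other inputs to zero. The output $y_j$ is a composition of nonconstant analytic functions, so it covers an interval. The other in-neighbors of $i$ have zero output. Thus $f_{i,j}$ is known on an interval, and therefore on $\mathbb R$. ∎

### B. Identifiability of DAGs

Under Assumption 1, the next result reaches the conclusion of [3, Theorem 1] with four values at each interior node in place of a continuum.

**Theorem 3 (DAGs).** Consider a DAG satisfying Assumption 1. Suppose that its sources receive arbitrary signals, its sinks are measured, and every other node has two switches. Then it is identifiable in $\mathcal F$ for almost all amplitudes.

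*Proof.* By Theorem 1, it suffices to prove identifiability when all the nodes are measured and the ratios $a_j/b_j$ are irrational. This step does not use Assumption 1.

Let $i$ be a node, not a source, whose in-neighbors are active. Consider a sum

$$\Sigma=\sum_{\ell\in\mathcal N_i}e_\ell\big(y_\ell^{k-m_{i,\ell}}\big),$$

where the $e_\ell$ are analytic, vanish at zero, and are not all zero. Let $j$ be the last node in a topological ordering with $e_j\ne0$. As in (5), $\Sigma=e_j(u+g)+h$, with $g$ and $h$ independent of the sample $u$ of $u_j$.

If $j$ is a source, $\Sigma$ depends on the source sample $u$. Otherwise, suppose that $\Sigma$ is independent of the source samples for every setting. Since $j$ is active, $\Delta_{a_j}e_j$ and $\Delta_{b_j}e_j$ are constant. Then $e_j'$ has two periods of irrational ratio. Hence $e_j$ is linear and nonzero, and $\Sigma$ depends on $u$.

Thus $\Sigma$ is never identically zero, and it depends on the source samples when $e_j$ is not linear. Taking $e_\ell=f_{i,\ell}$ shows by induction that every node is active. Taking $e_\ell=\tilde f_{i,\ell}-f_{i,\ell}$ then shows that the incoming edges of every node are determined. ∎

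## VI. Rigidity with two switches

The proof of Theorem 2 compares a step by $a$ followed by a step by $b$ with the opposite order. If non-affine solutions $\chi$ exist for a non-null set of amplitudes, this compatibility can be differentiated in $a$ and $b$, and the variables separate.

We need two lemmas. The first is a classical argument of Hartogs type, which lets us leave the interval on which $\chi$ is given. A *branch* of a germ is any of its analytic continuations. By the Poincaré–Volterra theorem, there are countably many branches defined on polydiscs with rational centers and radii.

**Lemma 2 (Joint continuation).** Let $\Gamma(\theta,w)$ be a holomorphic germ in $\mathbb C^2\times\mathbb C$. For all $\theta\in\mathbb R^2$ outside a null set, the following holds. If a branch of $\Gamma$ is holomorphic at $(\theta,w_0)$ and its restriction $\Gamma(\theta,\cdot)$ continues along a path $\gamma$ from $w_0$, then the branch continues in all three variables along $\{\theta\}\times\gamma$.

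*Proof.* Expand each bounded branch on a rational polydisc as $\sum c_n(\theta)(w-w_1)^n$, and set

$$v_k=\sup_{n\ge k}\tfrac1n\log|c_n|,\qquad k\ge1.$$

A supremum of plurisubharmonic functions that are uniformly bounded above equals its upper semicontinuous regularization outside a pluripolar set [12]. A pluripolar set meets $\mathbb R^2$ in a null set. Discard these null sets for all the branches and all $k$.

Suppose that, at a remaining $\theta$, the series has radius of convergence greater than $\rho$. Then $v_k(\theta)<-\log\rho$ for some $k$, and this inequality persists near $\theta$. The branch is therefore holomorphic near $\{\theta\}\times\{|w-w_1|<\rho\}$.

The radii of convergence of $\Gamma(\theta,\cdot)$ along $\gamma$ are bounded below, and $w_1$ can be chosen arbitrarily close to any point already reached. Finitely many such steps cover $\gamma$. ∎

The second lemma solves the separated equations. They resemble the addition-type equations studied in [13], and we treat them directly. Recall the Schwarzian derivative

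$$\mathcal S\phi=(\phi''/\phi')'-\tfrac12(\phi''/\phi')^2.$$

It is constant exactly when $\phi$ is a Möbius transform of $x$ or of some $e^{\lambda x}$, $\lambda\in\mathbb C\setminus\{0\}$.

**Lemma 3 (Separated equations).** Let $\phi$ be nonconstant and real analytic on $\mathbb R$, with $\mathcal S\phi$ nonconstant. Let $X=X(\xi)$, $Y=Y(\eta)$ and $q=q(\xi-\eta)$ be complex-valued analytic functions near a point of $\mathbb R^2$, none identically zero, such that

$$q'(Y-X)+Y'(q-X)+X'(q+Y)=0,\tag{7}$$

$$\phi'(\xi)X(q+Y)+\phi'(\eta)Y(q-X)+\big(\phi(\xi)-\phi(\eta)\big)\big[X'(q+Y)-Xq'\big]=0.\tag{8}$$

Then $X$ and $Y$ extend to entire functions, and one of the following holds:

- (i) $X$ and $Y$ are the same constant;
- (ii) $Y=-X$ and $X'/X=\kappa\phi+\lambda$ for some constants $\kappa,\lambda$.

*Proof.* Put $(s_1,s_2,s_3)=(\xi-\eta,\eta,-\xi)$ and

$$h_1=q,\qquad h_2=Y,\qquad h_3(s)=-X(-s).$$

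Each $h_i$ is evaluated at $s_i$. With $H_i=h_j+h_k$ for $\{i,j,k\}=\{1,2,3\}$, equation (7) becomes

$$H_1h_1'+H_2h_2'+H_3h_3'=0\quad\text{on }s_1+s_2+s_3=0.\tag{9}$$

If $H_1\equiv0$, we have (i). If $H_2\equiv0$ or $H_3\equiv0$, the two functions involved are constant. Equation (8) then gives $X=q=-Y$, which is (ii). Suppose from now on that no $H_i$ vanishes identically.

Applying the tangent operators $\partial_i-\partial_j$ to (9) shows that

$$K=H_ih_i''-h_j'h_k'\tag{10}$$

is the same for $i=1,2,3$. Applying $\partial_2-\partial_3$ to the equality of the first two expressions gives

$$H_2h_2'''=h_1''(h_2'-h_3')+h_3''(h_2'-h_1').$$

Multiply by $H_1H_3$, eliminate $h_1''$ and $h_3''$ with (10), and use (9). By symmetry we obtain, for all $i$,

$$h_i'''=\Lambda h_i',\qquad \Lambda=\frac{K\sum_jH_j-\sum_jH_jh_j'^2}{H_1H_2H_3}.$$

By (9), the number of nonconstant $h_i$ is not one. If it is zero, then $\Lambda=0$. Otherwise $\Lambda=h_i'''/h_i'$ for two indices with independent arguments, so $\Lambda$ is constant. The $h_i$ are therefore entire, and (7)–(10) hold for all real $\xi,\eta$.

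Substituting (10) with $i=1$ in the formula for $\Lambda$, and using (9), gives

$$\Lambda H_2H_3=2(h_1+H_1)h_1''-(h_1'-h_2')(h_1'-h_3').$$

This rearranges to

$$h_1'^2-2h_1h_1''+\Lambda h_1^2=2K+\sum_{j<k}\big(h_j'h_k'-\Lambda h_jh_k\big).$$

The right-hand side is symmetric in the indices. Consequently,

$$X'^2-2XX''+\Lambda X^2=q'^2-2qq''+\Lambda q^2.\tag{11}$$

Let $q_0,q_1,q_2$ be the values of $q,q',q''$ at zero. On the diagonal $\xi=\eta$, equation (8) gives $q_0(X+Y)=0$.

Suppose that $q_0=0$. The term of first order in $\xi-\eta$ in (8) gives $\phi''/\phi'=-(q_1+X')/X$. By (11),

$$\mathcal S\phi=\frac{X'^2-2XX''-q_1^2}{2X^2}=-\frac\Lambda2,$$

which is excluded.

Hence $Y=-X$, and (7) on the diagonal gives $q_1=0$. If $X$ is constant, (ii) holds. Otherwise, the first-order term of (8) is

$$\phi''X(q_0-X)+\phi'X'(2q_0-X)=0,$$

so $\phi'=C(q_0-X)/X^2$ with $C\ne0$.

Write $X''=\Lambda X+\nu$, where $\nu$ is constant. On the diagonal, (10) gives

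$$X'^2-XX''=2q_2X-q_0X''=(2q_2-q_0\Lambda)X-q_0\nu.$$

The left-hand side has derivative $\nu X'$, so $2q_2-q_0\Lambda=\nu$. Thus $(X'/X)'=\nu(q_0-X)/X^2=(\nu/C)\phi'$, which proves (ii). ∎

*Proof of Theorem 2.* Write $\phi=f'$, $p_c=\Delta_cf$ and $\tilde p_c=\Delta_c\tilde f$. After discarding a null set, $a$ and $b$ are nonzero, $a/b$ is irrational, and $p_a,p_b$ are nonconstant. Subtracting the equations in (4) gives

$$\tilde p_a(t+b)=p_a(\chi(t)+b),\qquad \tilde p_b(t+a)=p_b(\chi(t)+a).\tag{12}$$

**Step 1: It suffices to show that $\chi$ is affine.** Suppose that $\chi(t)=rt+c_0$. Then (4) and (12) hold on $\mathbb R$.

If $r\ne1$, the function $p_a$ has period $(r-1)b$ and $p_b$ has period $(r-1)a$. This is impossible for quadratic $f$. For any other $f$, it makes $\Delta_a\Delta_bf$ constant, since this function has both periods. That happens only for a null set of pairs, because $\Delta_a\Delta_b\phi(x)$ is a nonzero analytic function of $(a,b)$ whenever $\phi''(x)\ne0$.

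Hence $r=1$. The function $\tilde f(t)-f(t+c_0)$ has periods $a$ and $b$, and is constant.

**Step 2: Constant Schwarzian.** Suppose that $\mathcal S\phi$ is constant. Since $\phi$ is real and has no real pole, $f$ is an affine function plus a multiple of

$$x^2,\qquad e^{\lambda x},\qquad\text{or}\qquad\log(1+\gamma e^{\lambda x}),$$

with real $\lambda\ne0$ and $\gamma>0$. The affine part and the factor can be removed from both $f$ and $\tilde f$.

For $c=a,b$, the function $p_c$ in the first two cases, and $e^{p_c}$ in the third, is an invertible Möbius function of $x$ or of $e^{\lambda x}$. By (4), $\chi$ in the first case, and $e^{\lambda\chi}$ in the others, extends meromorphically to $\mathbb R$. By (12), $\chi(t)-t$, respectively $e^{\lambda(\chi(t)-t)}$, has periods $a$ and $b$. Thus $\chi$ is a translation.

From now on, $\mathcal S\phi$ is nonconstant.

**Step 3: Continuation.** Choose $t_0$ in the given interval with $\tilde p_a'(t_0)\ne0$. Take an open complex rectangle centered at $t_0$, of length $20(|a|+|b|)$. Make it so thin that the relevant translates of $\tilde f$ are holomorphic on it and all the zeros of $\tilde p_a'$ in it are real. Remove a downward slit from each of these finitely many zeros, and call the result $\Omega$.

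This domain is simply connected, and its intersections with the real translates used below are connected. It is also long enough for periods $a$ and $b$ to force a meromorphic function to be constant, since steps $\pm a,\pm b$ generate an infinite orbit within a segment of length $|a|+|b|$.

Let $x(a,w)$ be the local inverse of $p_a$ near $\chi(t_0)$, and put $\Gamma(a,b,w)=p_b(x(a,w))$. Countably many such germs, depending only on $f$, cover all cases. We discard their null sets from Lemma 2. Near $t_0$,

$$\Gamma(a,b,\tilde p_a(t))=\tilde p_b(t).$$

Since $\tilde p_a$ is locally invertible on $\Omega$, the function $\Gamma(a,b,\cdot)$ continues along the image under $\tilde p_a$ of every path in $\Omega$ from $t_0$. By Lemma 2, so do $\partial_b\Gamma$ and $\partial_b^2\Gamma$.

Their values at $w=\tilde p_a(t)$ are $\phi(\chi(t)+b)$ and $\phi'(\chi(t)+b)$. These two functions therefore extend holomorphically to $\Omega$. It follows that

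$$\chi'=\frac{\frac{d}{dt}\phi(\chi+b)}{\phi'(\chi+b)},\qquad \mu_c:=\phi(\chi+c)=\phi(\chi+b)+\frac{\tilde p_c'-\tilde p_b'}{\chi'}$$

extend meromorphically to $\Omega$, for $c\in\{0,a,b,a+b\}$.

Along a path avoiding their poles and the zeros of $\chi'$, the function $\chi$ continues and is locally invertible. The functions $\mu_c$ then continue $\phi$, and hence $f$, along the four image paths $\chi+c$. Equation (4) is preserved, with a possibly different branch of $f$ at each of the four arguments.

**Step 4: Varying the amplitudes.** Suppose that the set $B$ of remaining pairs that admit a non-affine $\chi$ is not null. Choose one such solution for each pair.

Consider the nine points $t_0+ia+jb$, with $i,j\in\{-1,0,1\}$. After a small change of $t_0$, they lie in $\Omega$ and avoid the poles above and the zeros of $\chi'$ and $\tilde p_b'$. Continue $\chi$ to these points, and let $x_{ij}$ be its value at $t+ia+jb$, for $t$ near $t_0$. By (4) and (12), adjacent points satisfy

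$$f(x_{ij}+a+b)-f(x_{ij}+b)=f(x_{i,j+1}+a)-f(x_{i,j+1}),\tag{13}$$

$$f(x_{ij}+a+b)-f(x_{ij}+a)=f(x_{i+1,j}+b)-f(x_{i+1,j}).\tag{14}$$

Here $f$ denotes the branch attached to each argument. At the four arguments $x_{00}+c$, it is the original function. Each side of (13) and (14) has a nonzero derivative in its $x$-variable, because $\tilde p_a'$ and $\tilde p_b'$ do not vanish at the nine points.

Solve the eight equations of a spanning tree of this grid by the implicit function theorem. This expresses all the $x_{ij}$ as holomorphic functions of $(x,a,b)$, where $x=x_{00}$, on a polydisc $U$.

There are countably many choices of branches. For each choice, countably many such local solutions cover all the nondegenerate solutions. After replacing $B$ by a non-null subset, we may therefore assume that $U$ and the functions $x_{ij}$ are the same for all its pairs. The same argument lets us shrink $U$ whenever needed.

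A nonzero analytic function has a null zero set. We thus have the following principle.

> (∗) A holomorphic identity on $U$ that holds along the chosen solutions, for a non-null set of pairs, holds on all of $U$.

In particular, all twelve equations (13) and (14) hold on $U$.

In (13), write

$$\xi=x_{ij}+a+b,\qquad\eta=x_{ij}+b,\qquad\bar\xi=x_{i,j+1}+a,\qquad\bar\eta=x_{i,j+1}.$$

Since $\xi-\eta=\bar\xi-\bar\eta=a$, all four are functions of $(\xi,a)$ alone. So are

$$P_{ij}=\frac{\phi(\bar\eta)-\phi(\eta)}{\phi(\xi)-\phi(\eta)},\qquad Q_{ij}=\frac{\phi(\bar\xi)-\phi(\xi)}{\phi(\xi)-\phi(\eta)}.$$

Differentiating (13) gives

$$J\,d\bar\xi=d\xi-P_{ij}\,da,\qquad J\,d\bar\eta=d\eta-Q_{ij}\,da,\tag{15}$$

where $J=1+Q_{ij}-P_{ij}\ne0$. Let $R_{ij}(\xi,b)$ be the analogue of $P_{ij}$ for (14).

Along a chosen solution, $P_{ij}$ and $R_{ij}$ are the values at $t+ia+jb$ of the meromorphic functions

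$$P(t)=\frac{\mu_0(t+b)-\mu_b(t)}{\mu_{a+b}(t)-\mu_b(t)},\qquad R(t)=\frac{\mu_0(t+a)-\mu_a(t)}{\mu_{a+b}(t)-\mu_a(t)}.$$

The grid is symmetric in $a$ and $b$. Passing again to a non-null subset, it remains to exclude two cases: $P\equiv0$ for all pairs of $B$, or $PR\not\equiv0$ for all pairs of $B$.

**Step 5: The case $P\equiv0$.** By (∗), all the $P_{ij}$ vanish. Thus $\phi(\bar\eta)=\phi(\eta)$, so $\bar\eta$ depends on $\eta$ alone. By (15), $Q_{ij}=0$ and $x_{i,j+1}-x_{ij}-b$ is constant on $U$. In particular, $\chi'$ has period $b$.

Put $v=x+a$ and $y=x_{10}$. By (14), $y$ is a function of $(v,b)$, and we write $dy=r\,dv+s\,db$. We have $r\not\equiv1$, since otherwise $\chi'$ would also have period $a$ and would be constant.

Differentiate (14) for $i=0$ and $j=-1,0,1$. The equalities $Q_{0j}=P_{1j}=0$ identify the slopes in consecutive equations. Hence the form

$$\sigma_n\,d(v+nb)-\tau_n\,d(y+nb)=\omega_1\,dv+\omega_2\,db$$

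is the same for $n=-1,0,1,2$. Here $\sigma_n$ and $\tau_n$ are the slopes of the corresponding branches of $f$. Each $\sigma_n$ is a nonconstant function of $v+nb$, and $\sigma_0=\phi(v)$. Eliminating $\tau_n$ gives

$$\big(s+n(1-r)\big)\sigma_n=(s+n)\omega_1-r\omega_2.$$

Equivalently, $(n-N)(\sigma_n-\alpha)=\beta$, where $\alpha,\beta,N$ are meromorphic in $(v,b)$ and independent of $n$. If $\beta\equiv0$, at least three of the $\sigma_n$ coincide. This is impossible for nonconstant functions of different linear forms. Therefore $\beta\not\equiv0$ and

$$\sigma_n=\alpha+\frac{\beta}{n-N}.$$

The equation $(\partial_b-n\partial_v)\sigma_n=0$, multiplied by $(n-N)^2$, is polynomial of degree at most three in $n$. It holds for four values of $n$, and hence for all. Expanding at $n=\infty$ gives

$$\alpha_v=0,\qquad\beta_v=\alpha_b,\qquad(\beta N)_v=\beta_b.$$

Thus $\beta$ is affine in $v$, $\beta N$ is at most quadratic in $v$, and

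$$\phi(v)=\alpha(b)-\frac{\beta^2}{\beta N}.$$

If $\alpha$ is constant, then $\beta$ is independent of $v$ and $\beta N$ is affine, so $\phi$ is a Möbius function. Otherwise, the rational function $\phi$ takes each of infinitely many values $\alpha(b)$ at no more than one point of the Riemann sphere, namely the zero of $\beta$. Its degree is again one. In both cases $\mathcal S\phi=0$, a contradiction.

**Step 6: The case $PR\not\equiv0$.** For $i\in\{-1,0\}$, use the coordinates $(\xi,a,b)$ with $\xi=x_{i0}+a+b$. By (14), $x_{i+1,1}$ is a function of $(x_{i1}+a,b)$. By (15), it is therefore annihilated by $\partial_a+P_{i0}\partial_\xi$. By symmetry, it is also annihilated by $\partial_b+R_{i0}\partial_\xi$.

Its derivative in $\xi$ is nonzero, so taking the commutator of these vector fields gives

$$P_{i0}\,\partial_\xi R_{i0}=R_{i0}\,\partial_\xi P_{i0}.$$

For $i=0$, this means that there are nonzero functions $X,q,\hat q$ with

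$$P_{00}=X(\xi)/q(a),\qquad R_{00}=X(\xi)/\hat q(b).$$

The identity $qP(t)=\hat qR(t)$ holds near $t_0$, and hence near $t_0-a$. By (∗), $qP_{-1,0}=\hat qR_{-1,0}$. This quantity is therefore a function of $\xi_-=x_{-1,0}+a+b$ alone.

By (14), $\eta=x+b$ is a function of $(\xi_-,b)$. The field $\partial_a+P_{-1,0}\partial_{\xi_-}$ annihilates $x_{01}$, so the second identity in (15) gives

$$Q_{00}=P_{-1,0}\,\frac{\partial\eta}{\partial\xi_-}.\tag{16}$$

Thus $qQ_{00}$ is a function of $(\eta,b)$. It is also a function of $(\eta,a)$, and therefore $Q_{00}=Y(\eta)/q(a)$ with $Y\not\equiv0$.

Now consider (13) at $(i,j)=(0,0)$, in the coordinates $(\xi,\eta)$, and put $\delta=\phi(\xi)-\phi(\eta)$. By (15):

- the field $(Y+q)\partial_\xi+Y\partial_\eta$ annihilates $\phi(\bar\eta)=\phi(\eta)+\delta X/q$;
- the field $X\partial_\xi+(X-q)\partial_\eta$ annihilates $\phi(\bar\xi)=\phi(\xi)+\delta Y/q$.

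The first statement is (8). The second is (8) with its square bracket replaced by $-[Y'(q-X)+Yq']$. Their difference gives (7), so Lemma 3 applies. Exchanging $a$ and $b$, it also applies to $X$, $\hat q$ and a function $\hat Y$.

Along a chosen solution, consider the nonzero meromorphic function $W=qP/\chi'=\hat qR/\chi'$. We have $\partial\eta/\partial\xi_-=\chi'(t)/\chi'(t-a)$. Hence (16) and its symmetric version give, near $t_0$,

$$W(t)=\frac{X(\chi(t)+a+b)}{\chi'(t)},\qquad W(t-a)=\frac{Y(\chi(t)+b)}{\chi'(t)},\qquad W(t-b)=\frac{\hat Y(\chi(t)+a)}{\chi'(t)}.\tag{17}$$

Suppose that alternative (i) holds for $Y$. Then $P_{00}=Q_{00}$, so $\chi'$ has period $b$ by (15). By (17), $W=X/\chi'$ has period $a$. Thus $\chi'$ is constant, a contradiction. The same argument excludes (i) for $\hat Y$.

Consequently, $Y=\hat Y=-X$ and $X(x)=C\exp(\kappa f(x)+\lambda x)$. Define

$$\Psi(t)=W(t)\exp\big(-\kappa\tilde f(t+a+b)-\lambda t\big).$$

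By (12) and (17),

$$\Psi(t-a)=\Psi(t-b)=-\Psi(t).$$

Then $\Psi^2$ has periods $a$ and $b$, so $\Psi$ is constant. The change of sign forces $\Psi=0$, which contradicts $W\not\equiv0$.

The set $B$ is therefore null, and Step 1 completes the proof. ∎

## VII. Conclusions

We showed that, in an analytic nonlinear DAG with arbitrarily excited sources and no periodic edge derivative, two on/off switches at a node replace its sensor for almost all amplitudes. Three levels do not suffice in general. At a node with one in-neighbor, equally spaced levels never suffice, even together with a sensor that has finitely many thresholds.

Three questions remain open. Theorem 1 compares two sets of sensors under the same excitations, and we have not determined whether the vertex-disjoint path condition of [5] remains sufficient with switches. Our results concern exact data, and Proposition 1 suggests that their sensitivity to noise depends on how well $a/b$ is approximated by rationals. Finally, in networks with cycles a finite alphabet can generate infinitely many output values, so actuators with infinitely many levels might not be needed at all.
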